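\documentclass[letterpaper]{amsart}
\usepackage{mathtools,amssymb,array}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\gh}{\hat g}
\newcommand{\vt}{\vartheta}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\dn}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title[Closed-Loop and Markov Perfect Advertising Strategies]{Closed-Loop and Markov Perfect Strategies for Targeted Advertising in an Oligopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A firm that can tell its rivals' customers from uncommitted consumers may run a separate campaign for each group. Fletcher and Howell modeled this as a Lanchester differential game with sales decay, and proposed closed-loop strategies for two targeting firms on the assumption that a boundary value problem is solvable. We show that those strategies need not be in equilibrium, and we construct a closed-loop Nash equilibrium for any number of firms, all parameter values and all positive initial shares. We then prove that a Markov perfect equilibrium exists in two regimes. The first allows any number of firms and requires an explicit bound on advertising strength. The second has no smallness condition: it requires only that the parameters lie in a fixed range, with strengths and decay rates bounded away from zero, and that the number of firms exceed a threshold which is independent of the horizon. The lower bound on decay can be dropped if no firm targets. The existence results cover finite horizons, discounted infinite horizons, and any mixture of targeted and nontargeted firms.
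\end{abstract}

\maketitle

\section{Introduction}

In many subscription markets a firm knows which households buy from a competitor and which have no supplier. It must then decide how much to spend on each group, and how to revise both amounts as market shares move. A revision rule is most convincing when it stays optimal after any disturbance, given that the competitors revise their spending too. Rules with this property form a \emph{Markov perfect} equilibrium. A \emph{closed-loop} Nash equilibrium asks for less: the rules may use the current shares, but need only be optimal from the given initial state.

Closed-loop strategies for the Lanchester advertising model were proposed by Fruchter and Kalish \cite{FK} for two firms, by Fruchter \cite{Fr} for an expanding oligopoly, and by Wang and Wu \cite{WW} for a duopoly with sales decay. Markov perfect strategies for this model are available in the undiscounted duopoly \cite{Case,CV}, and were computed numerically for the discounted duopoly by Jarrar, Mart\'{\i}n-Herr\'an and Zaccour \cite{JMZ}. Closed forms have otherwise been obtained by changing the dynamics, as in the square-root model of Sorger \cite{So}. Work on modified dynamics includes the oligopoly of \cite{NPS} and the models of offensive, defensive and generic advertising in \cite{JS,AMT}.

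The difficulty with the original dynamics is that Markov perfect equilibria are governed by a system of first-order Hamilton--Jacobi equations, and such systems are in general ill posed \cite{BS,Br}. Estimates for games with many players, such as those of \cite{CDLL,CR,CJR}, assume that each player controls a private state subject to noise. Here there is no noise, and each firm acts on every share.

Our starting point is the work of Fletcher and Howell \cite{FH}, who introduced the targeted model. Their Theorems 2.3 and 3.2 concern the nontargeted oligopoly and the targeted duopoly on a finite horizon. Both assume that a two-point boundary value problem has a solution, and the second considers deviations in one control at a time. Proposition \ref{prop:fail} shows that the closed-loop strategies in these theorems can fail to be equilibria. We prove three existence results in their place.
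\begin{itemize}
\item A closed-loop Nash equilibrium exists for every number of firms, all parameters and all positive initial shares (Theorem \ref{thm:cl}).
\item A Markov perfect equilibrium exists for every number of firms when advertising is weak, in the explicit sense of \eqref{eq:weak} (Theorem \ref{thm:weak}).
\item A Markov perfect equilibrium exists on every horizon once there are sufficiently many firms with parameters in a fixed range. The decay rates must be bounded away from zero if some firm targets (Theorem \ref{thm:many}).
\end{itemize}
The third result is the main one. To our knowledge, the last two are the first existence theorems for Markov perfect equilibria in the unmodified Lanchester oligopoly, with or without targeting. Table \ref{tab} compares them with related work.

\begin{table}[ht]
\caption{Comparison With Earlier Work}\label{tab}
\small
\begin{tabular}{lccccc}\hline
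 & \cite{JMZ} & \cite{JS} & \cite{AMT} & \cite{FH}, targeted & This work\\ \hline
Firms & 2 & 2 & $n$ & 2 & $n$\\
Lanchester dynamics & Original & Modified & Modified & Original & Original\\
Sales decay & No & No & Yes & Yes & Yes\\
Several campaigns & No & Yes & Yes & Yes & Yes\\
Horizon & Infinite & Finite & Finite & Finite & Both\\
Markov perfect & Numerical & Yes & Yes & No & Two regimes\\ \hline
\end{tabular}
\end{table}

\section{The Nontargeted and Targeted Advertising Models}\label{sec:model}

There are $n\ge2$ firms. The vector of market shares lies in $\Delta=\{x\in\mathbb R^n: x_k\ge0,\ \sum_k x_k\le1\}$, and $z=1-\sum_kx_k$ is the market potential. In the model of \cite{FH}, a targeted firm $k$ directs effort $u_k\ge0$ at its rivals' customers and effort $v_k\ge0$ at the potential. Its share and its profit are given by
\begin{align}
\dot x_k&=\sigma_kv_kz+\rho_ku_k(1-z-x_k)-x_k\Big(c_k+\sum_{j\ne k}\rho_ju_j\Big),\label{eq:orig}\\
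\Pi_k&=\int_0^T\big(Q_kx_k-u_k^2-v_k^2\big)e^{-rt}\,dt.\nonumber
\end{align}
A nontargeted firm has no control $v_k$, and the first two terms of \eqref{eq:orig} are replaced by $\rho_ku_k(1-x_k)$. Each firm may be of either kind. Throughout, $Q_k,\rho_k,\sigma_k>0$, $c_k\ge0$, $r\ge0$ and $0<T\le\infty$, with $r>0$ if $T=\infty$.

It is convenient to index the controls by \emph{campaigns} $\beta$. We write $\beta\in k$, or $k=k(\beta)$, if firm $k$ runs $\beta$. The rate $a_\beta$, the strength $P_\beta$ and three auxiliary quantities are as follows.
\[
\begin{array}{l|ccccc}
\text{Audience}&a_\beta&P_\beta&z_\beta&\chi_\beta&\nu_\beta=z_\beta+\chi_\beta(1-z)\\ \hline
\text{market potential}&\sigma_kv_k&Q_k\sigma_k^2/2&z&0&z\\
\text{rivals' customers}&\rho_ku_k&Q_k\rho_k^2/2&0&1&1-z\\
\text{both (nontargeted)}&\rho_ku_k&Q_k\rho_k^2/2&z&1&1
\end{array}
\]
The audience of $\beta\in k$ has size $y_\beta=\nu_\beta-\chi_\beta x_k$. Each firm has exactly one campaign with $\chi_\beta=1$. Let $e_k$ be the coordinate vectors, and put
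\[
w_\beta(x)=\nu_\beta e_{k(\beta)}-\chi_\beta x,\qquad D_\beta=w_\beta\cdot\nabla,\qquad c\circ x=(c_kx_k)_k .
\]
Note that $D_\beta z=-z_\beta$. The game now reads
\begin{equation}\label{eq:game}
\dot x=\sum_\beta a_\beta w_\beta(x)-c\circ x,\qquad
\frac{\Pi_k}{Q_k}=\int_0^T\Big(x_k-\sum_{\beta\in k}\frac{a_\beta^2}{2P_\beta}\Big)e^{-rt}\,dt .
\end{equation}
The set $\Delta$ is forward invariant for all nonnegative rates.

A \emph{strategy profile} consists of continuous functions $a_\beta(t,x)\ge0$ that are Lipschitz in $x$, locally uniformly in $t$. It is a \emph{closed-loop Nash equilibrium} from $x(0)=x^0$ if no firm gains by replacing all of its rates with nonnegative, locally square integrable functions of time, while its rivals apply their strategies to the resulting state. As in \cite{FH}, the profile may depend on $x^0$. A profile is \emph{Markov perfect} if it is an equilibrium from every initial time and every state in $\Delta$.

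\subsection{Nash Equilibrium}

Define
\[
E_k(x)=\sum_{\beta\in k}P_\beta y_\beta(x)^2,\qquad
b_k(x,\lambda)=\sum_{\beta\notin k}\chi_\beta P_\beta\lambda_{k(\beta)}y_\beta(x).
\]

\begin{theorem}\label{thm:cl}
Let $x^0\in\Delta$ have positive coordinates. The system of $2n$ equations
\begin{equation}\label{eq:bvp}
\dot x_k=\lambda_kE_k(x)-\big(c_k+b_k(x,\lambda)\big)x_k,\qquad
\dot\lambda_k=\big(r+c_k+b_k(x,\lambda)\big)\lambda_k-1
\end{equation}
has a solution $(x^*,\lambda)$ with $x^*(0)=x^0$, with $\lambda$ nonnegative and bounded, and with $\lambda(T)=0$ if $T<\infty$. For any such solution, the strategies
\begin{equation}\label{eq:cl}
a_\beta(t,x)=P_\beta\lambda_ky_\beta(x^*)+\frac{\chi_\beta}{n-1}\max_{j\ne k}\frac{\lambda_j}{2x_j^*}\big(E_j(x)-E_j(x^*)\big)_+,\qquad\beta\in k,
\end{equation}
form a closed-loop Nash equilibrium from $x^0$, with trajectory $x^*$.
\end{theorem}

\begin{proof}
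Consider the continuous functions $\lambda$ with $0\le\lambda_k\le\int_0^Te^{-rt}dt$, under locally uniform convergence. For such a $\lambda$, the first equation of \eqref{eq:bvp} is the state equation with rates $P_\beta\lambda_{k(\beta)}y_\beta$, so it has a unique solution in $\Delta$ starting at $x^0$. Evaluate $b_k$ along this solution and set
\[
\tilde\lambda_k(t)=\int_t^T\exp\Big(-\int_t^{t'}(r+c_k+b_k)\Big)\,dt' .
\]
The map $\lambda\mapsto\tilde\lambda$ is continuous and preserves the bounds, and its values are uniformly Lipschitz. The Schauder--Tychonoff theorem gives a fixed point, which solves \eqref{eq:bvp}.

For any solution as in the statement, $\dot x_k^*\ge-(c_k+b_k)x^*_k$, so $x_k^*>0$. Thus \eqref{eq:cl} is a strategy profile, and it generates $x^*$.

Fix $k$, and write $\mu=\lambda_k/x_k^*$, $b^*=b_k(x^*,\lambda)$ and $E^*=E_k(x^*)$. By \eqref{eq:bvp},
\[
\dot\mu=\big(r+2c_k+2b^*\big)\mu-\mu^2E^*-1/x_k^* .
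\]
Let firm $k$ use arbitrary rates against \eqref{eq:cl}, and put $b=\sum_{\beta\notin k}\chi_\beta a_\beta(t,x)$. Then $\dot x_k=\sum_{\beta\in k}a_\beta y_\beta-(c_k+b)x_k$. Each of the $n-1$ rivals includes the index $k$ in its maximum, so
\[
\Theta:=b-b^*-\tfrac12\mu\big(E_k(x)-E^*\big)\ge0 .
\]
With $W=\frac12\mu x_k^2$, completing squares gives
\begin{multline*}
\dot W-rW+x_k-\sum_{\beta\in k}\frac{a_\beta^2}{2P_\beta}\\
=\frac{x_k^*}{2}-\frac{(x_k-x_k^*)^2}{2x_k^*}-\mu x_k^2\Theta-\sum_{\beta\in k}\frac{(a_\beta-P_\beta\mu x_ky_\beta)^2}{2P_\beta}.
\end{multline*}
Multiply by $e^{-rt}$ and integrate. Since $W\ge0$,
\[
\frac{\Pi_k}{Q_k}\le\frac12\lambda_k(0)x_k^0+\frac12\int_0^Tx_k^*e^{-rt}\,dt .
\]
If firm $k$ follows \eqref{eq:cl}, the three subtracted terms vanish, and $e^{-rt}W=\frac12e^{-rt}\lambda_kx_k^*\to0$ as $t\to T$. The bound is then attained.
\end{proof}

\begin{remark}
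Adding a total derivative to the profit is the device used in \cite{FK,FH}, there with a function linear in $x_k$. The freedom to choose reactions off the equilibrium path, which \eqref{eq:cl} exploits, is the informational nonuniqueness described by Ba\c{s}ar \cite{Ba}. These reactions need not be optimal once a deviation has occurred. Sections \ref{sec:weak} and \ref{sec:many} address this point.
\end{remark}

\subsection{Strategies Proportional to the Audience}

The closed-loop efforts of \cite{FH} are time-dependent multiples of $y_\beta(x)$. The next example explains why we do not extend them.

\begin{proposition}\label{prop:fail}
Let $n=2$, $Q_k=\rho_k=\sigma_k=1$, $c_k=0$, $x^0=(\frac12,\frac12)$ and $T<\infty$. The boundary value problems in Theorems 2.3 and 3.2 of \cite{FH} have symmetric solutions whose closed-loop strategies are not Nash equilibria.
\end{proposition}

\begin{proof}
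Here $z\equiv0$ under all controls. Both problems have a symmetric solution with $x_1=x_2=\frac12$. The resulting strategies are $u_1=\psi x_2/2$ and $u_2=\psi x_1/2$, with $v_k=0$ in the targeted case, where
\[
\dot\psi=r\psi+\theta\psi^2-1,\qquad\psi(T)=0 .
\]
Theorem 2.3 gives $\theta=\frac12$. Theorem 3.2 gives $\theta=\frac14$ as printed, and $\theta=\frac12$ if one uses the costate equations in its proof. In all cases $\psi>0$ on $[0,T)$.

Against the rule of firm 2, firm 1 controls $\dot x_1=u_1(1-x_1)-\psi x_1^2/2$. Suppose that $u_1=\psi/4$, $x_1=\frac12$ is optimal. The maximum principle gives a costate $\lambda$ with $2u_1=\lambda(1-x_1)$ and $\dot\lambda=(r+u_1+\psi x_1)\lambda-1$. Hence $\lambda=\psi$ and $\theta=\frac34$, a contradiction.
\end{proof}

The proofs in \cite{FH} treat certain terms that contain the state as independent of the deviating control. Those terms change when the state does.

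\section{Markov Perfect Strategies Under Weak Advertising}\label{sec:weak}

Put $\theta_{\beta k}=\frac12$ if $\beta\in k$, and $\theta_{\beta k}=1$ otherwise. The Hamilton--Jacobi system of \eqref{eq:game} is
\begin{equation}\label{eq:hj}
-\partial_tV_k+rV_k+(c\circ x)\cdot\nabla V_k=x_k+\sum_\beta\theta_{\beta k}P_\beta\,(D_\beta V_{k(\beta)})(D_\beta V_k).
\end{equation}
We require $V(T,\cdot)=0$ if $T<\infty$, and that $V$ be independent of $t$ if $T=\infty$. The standard verification argument takes the following form.

\begin{lemma}\label{lem:ver}
Let $V$ be a $C^1$ solution of \eqref{eq:hj} with $\nabla V$ uniformly Lipschitz in $x\in\Delta$. Suppose that $\partial_kV_k\ge0$ and $(\partial_k-\partial_i)V_k\ge0$ for all $i,k$. Then $a_\beta=P_\beta D_\beta V_{k(\beta)}$ is a Markov perfect equilibrium.
\end{lemma}

\begin{proof}
The rates are nonnegative because, for $\beta\in k$,
\begin{equation}\label{eq:D}
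D_\beta V_k=z_\beta\,\partial_kV_k+\chi_\beta\sum_{i\ne k}x_i(\partial_k-\partial_i)V_k .
\end{equation}
If firm $k$ uses rates $\tilde a_\beta$ instead, then \eqref{eq:hj} gives, along the resulting trajectory,
\[
\frac{d}{dt}V_k-rV_k+x_k-\sum_{\beta\in k}\frac{\tilde a_\beta^2}{2P_\beta}=-\sum_{\beta\in k}\frac{(\tilde a_\beta-P_\beta D_\beta V_k)^2}{2P_\beta}.
\]
Discount and integrate from any initial point $(t,x)$. The profit is at most $Q_kV_k(t,x)$, with equality under the stated strategy.
\end{proof}

Let $\gamma_k(t)=\int_t^Te^{-(r+c_k)(t'-t)}dt'$ and $\underline c=\min_kc_k$, and read $1/T$ as $0$ if $T=\infty$.

\begin{theorem}\label{thm:weak}
Let $n\ge2$ and $\eta=\sum_\beta P_\beta\gamma_{k(\beta)}(0)$. If
\begin{equation}\label{eq:weak}
32\,\eta\le\underline c+\frac1{3T},
\end{equation}
then the game has a Markov perfect equilibrium that is real analytic in $x$, and stationary if $T=\infty$.
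\end{theorem}

Condition \eqref{eq:weak} always holds for small $T$. If all firms target, it holds for every $T$ as soon as $16\sum_kQ_k(\rho_k^2+\sigma_k^2)/(r+c_k)\le\underline c$. The proof combines the shrinking radius of the Cauchy--Kovalevskaya method with the use of damping to recover a derivative in an algebra of absolutely convergent series. The latter idea is familiar from fluid mechanics \cite{DR,LL}.

\begin{proof}
Write a power series as $F=\sum_mF^{(m)}[x,\dots,x]$ with symmetric tensors $F^{(m)}$, and let $|F^{(m)}|_\infty$ be the largest absolute value of an entry. Set $R(t)=\frac32e^{-(T-t)/(3T)}$, or $R=\frac32$ if $T=\infty$. Then $\inf R>1$. For families $F=(F_k)$ with coefficients continuous in $t$, and constant if $T=\infty$, put
\[
\bar F_m=\sup_{k,\,t<T}\frac{R(t)^m|F_k^{(m)}(t)|_\infty}{\gamma_k(t)},\qquad[F]=\sum_{m\ge1}m\bar F_m .
\]
The tensor norms are submultiplicative. Since $D_\beta=\nu_\beta\partial_{k(\beta)}-\chi_\beta\,x\cdot\nabla$, each of the three kinds of campaign satisfies $\sum_{m\ge0}\overline{(D_\beta F)}_m\le2[F]$. Hence the family
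\[
H_k=\sum_\beta\theta_{\beta k}P_\beta(D_\beta V_{k(\beta)})(D_\beta W_k)
\]
satisfies $\sum_{m\ge0}\bar H_m\le4\eta[V][W]$.

The operator $r+(c\circ x)\cdot\nabla$ multiplies the tensor entry with indices $i_1,\dots,i_m$ by $d=r+c_{i_1}+\dots+c_{i_m}$. We may therefore invert the left side of \eqref{eq:hj} entry by entry, defining $B(V,W)(t)=\int_t^Te^{-d(t'-t)}H(t')\,dt'$. We have $d\ge m\underline c$ and $R(t)=R(t')e^{-(t'-t)/(3T)}$, and $\gamma_k$ is nonincreasing. It follows that
\[
[B(V,W)]\le\frac{4\eta}{\underline c+1/(3T)}[V][W]\le\tfrac18[V][W].
\]

System \eqref{eq:hj} is the equation $V=V^0+B(V,V)$, where $V_k^0=\gamma_kx_k$ and $[V^0]=\frac32$. Work modulo constant terms, which do not enter $B$. The right side maps the ball $[V-V^0]\le\frac12$ into itself with Lipschitz constant $\frac12$, so it has a fixed point. The constant terms are then given by the same integral.

Since $\inf R>1$, the series for $V$, its $x$-derivatives and $\partial_tV$ converge uniformly on a neighborhood of $\Delta$. On $\Delta$ we have $|\partial_i(V_k-V_k^0)|\le\gamma_k/2$ for every $i$. Lemma \ref{lem:ver} applies.
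\end{proof}

\section{Markov Perfect Strategies in an Oligopoly With Many Firms}\label{sec:many}

We now drop \eqref{eq:weak}. The damping will come mainly from the competitors' advertising. Fix any $K\ge1$ and assume
\begin{equation}\label{eq:K}
K^{-1}\le P_\beta\le K,\qquad 0\le r,\,c_k\le K,\qquad\text{and }\ \underline c\ge K^{-1}\ \text{ if some firm targets.}
\end{equation}
In this section $C$ and the constants implied by $O(\cdot)$ depend only on $K$.

\subsection{The Value of a Customer}

Define
\[
A(z)=\frac1n\sum_\beta P_\beta\nu_\beta\chi_\beta=\pi_2(1-z)+\pi_3,\qquad
S(z)=\frac1n\sum_\beta P_\beta\nu_\beta z_\beta=\pi_1z^2+\pi_3z .
\]
Here $\pi_i\ge0$, and both $\pi_1+\pi_3$ and $\pi_2+\pi_3$ lie in $[K^{-1},K]$. On $[0,1]$ we therefore have
\begin{equation}\label{eq:AS}
A\ge\frac{1-z}K,\quad S'\ge\frac zK,\quad A+S\ge\frac3{4K},\quad S\le zS',\quad -A\le(1-z)A'\le0 .
\end{equation}
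The value of a customer to a small firm will be described, after rescaling, by the scalar equation
\begin{equation}\label{eq:g}
g_\tau+S\,g\,g_z=1-A\,g^2,\qquad g(0,z)=0,\qquad0\le z\le1,
\end{equation}
where $\tau$ is the remaining time. This plays the part of the master equation of a mean field game. Using such an equation to build an approximate solution of the $n$-player system is an idea of \cite{CDLL}. Put $\vt=1-e^{-\tau}$.

\begin{lemma}\label{lem:g}
Equation \eqref{eq:g} has a smooth solution for all $\tau\ge0$. It satisfies
\[
g_z\ge0,\qquad g-(1-z)g_z\ge\vt/C,\qquad|\partial_z^mg|\le C_m\vt\quad(m\ge0),
\]
where $C_m$ depends only on $m$ and $K$. As $\tau\to\infty$, it converges to a stationary solution that satisfies the same bounds with $\vt=1$.
\end{lemma}

\begin{proof}
The characteristics solve $\dot z=Sg$, $\dot g=1-Ag^2$, starting from $(z_0,0)$. Along them $g\ge0$. The line $z=0$ is a characteristic, and the others can leave $[0,1]$ only through $z=1$. The derivatives $I=\partial z/\partial z_0$ and $J=\partial g/\partial z_0$ solve
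\[
\dot I=S'gI+SJ,\qquad\dot J=-A'g^2I-2AgJ,\qquad I(0)=1,\quad J(0)=0 .
\]
The off-diagonal coefficients are nonnegative, so $J\ge0$ and $I\ge1$. Thus the characteristics fill the strip without crossing and define a smooth solution with $g_z\ge0$.

In the rest of this proof a dot denotes differentiation along characteristics. The derivative of $ge^{-z}$ is $e^{-z}(1-(A+S)g^2)$, so $g\le C$ by \eqref{eq:AS}. Together with $1-Kg^2\le\dot g\le1$, this gives $\vt/C\le g\le C\vt$.

For $m\ge1$, the function $g_m=\partial_z^mg$ starts at $0$ and satisfies $\dot g_m=-\omega_mg_m+q_m$. Here $q_m$ is a quadratic form in $g,g_1,\dots,g_{m-1}$ with bounded coefficients, and $\omega_m$ is the sum of $(mS'+2A)g$ and a positive multiple of $Sg_z$. So $\omega_m\ge g/K\ge\vt/C$. By induction $|q_m|$ is at most a constant times $\vt^2$, and the bound on $g_m$ follows.

For $F=g-(1-z)g_z$, we compute
\[
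\dot F=1-Ag^2+(1-z)A'g^2+Sgg_z+(1-z)\big(Sg_z+S'g+2Ag\big)g_z\ge1-2AgF .
\]
Hence $F\ge\vt/C$.

Finally, $g_\tau$ starts at $1$ and solves a homogeneous linear equation along characteristics, so $g$ increases with $\tau$. By the derivative bounds it converges in every $C^m[0,1]$. Then $g_\tau$ converges by \eqref{eq:g}, and its limit is zero because $g$ is bounded.
\end{proof}

\subsection{Nash Equilibrium}

\begin{theorem}\label{thm:many}
For every $K\ge1$ there is $n_0(K)$ with the following property. If $n\ge n_0(K)$ and \eqref{eq:K} holds, then for every $T<\infty$, and for $T=\infty$ when $r>0$, the game \eqref{eq:game} has a Markov perfect equilibrium. Its strategies are smooth in $x$, and stationary if $T=\infty$. Uniformly in $T$, $t$ and $x\in\Delta$, they satisfy
\begin{equation}\label{eq:asym}
a_\beta(t,x)=\frac{P_\beta}{\sqrt n}\,\big(y_\beta\,g-z_\beta\,x_k\,g_z\big)\big(1+O(n^{-1/4})\big),\qquad\beta\in k,
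\end{equation}
where $g$ and $g_z$ are evaluated at $(\sqrt n\,(T-t),z)$.
\end{theorem}

\begin{proof}
We first construct an approximate equilibrium flow and show that it contracts tangent vectors. Derivatives of order $m$ are then damped at a rate proportional to $m$. This recovers the derivative lost in \eqref{eq:hj} and allows a fixed point argument.

\smallskip\noindent\textbf{Step 1: Rescaling and an approximate solution.}
Let $h=n^{-1/2}$, which we take to be small. Replace $t$ and $T$ by $t/h$ and $T/h$, and multiply $a_\beta$, $r$ and $c_k$ by $h$. Up to a constant factor in the profits, the result is the game \eqref{eq:game} with strengths $p_\beta=h^2P_\beta$. We keep the other symbols. Thus $r,c_k\le Kh$, and $\underline c\ge h/K$ if some firm targets. Put $\tau=T-t$. If $T=\infty$, we use the stationary $g$ and set $e^{-\tau}=0$.

Let $\gh$ be the Chebyshev expansion of $g(\tau,\cdot)$ on $[0,1]$, truncated at degree $M=\lfloor h^{-1/4}\rfloor$. The $j$th Chebyshev coefficient of a function $F$ is $O(j^{-10}\|F\|_{C^{10}})$, and the $j$th polynomial has $C^2$ norm $O(j^4)$. So the truncation error in $C^2$ is $O(h\|F\|_{C^{10}})$. We apply this to $g$ and to $g_\tau-1$, whose $C^{10}$ norms are $O(\vt)$, and obtain
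\begin{equation}\label{eq:gh}
\|\gh-g\|_{C^2[0,1]}\le Ch\vt,\qquad
\varrho:=1-A\gh^2-S\gh\gh_z-\gh_\tau=O(h\vt).
\end{equation}
In particular $\gh\ge\vt/C$ and $\gh_z\ge-Ch$. The nonnegative rates $p_\beta\nu_\beta\gh$ produce the velocity
\[
f^0=\gh\Big(\sum_\beta p_\beta\nu_\beta^2e_{k(\beta)}-Ax\Big)-c\circ x .
\]
Its flow preserves $\Delta$ and satisfies $\dot z=c\cdot x-S\gh$. Put $\cL=-\partial_t-f^0\cdot\nabla$. Then
\begin{equation}\label{eq:Lg}
(\cL+A\gh)\gh=1-\varrho-(c\cdot x)\gh_z .
\end{equation}

\smallskip\noindent\textbf{Step 2: A contracting norm.}
Let $\delta\in(0,1)$ be a small number, to be fixed in Step 4 in terms of $K$. Until then all constants are independent of $\delta$, and $h$ is small in terms of $K$ and $\delta$. For $\xi\in\mathbb R^n$ let $|\xi|=\sum_i|\xi_i|$ and $\zeta=-\sum_i\xi_i$. At the point $(t,x)$ define
\[
N(\xi)=\max\Big(\frac{|\xi|}{\delta_x},\frac{|\zeta|}{\delta_z}\Big),\qquad\ell=z+\sqrt h\in[\sqrt h,2],
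\]
where
\[
\delta_x=\delta^2\exp\big(e^{-\tau}-z\big),\qquad
\delta_z=\delta\sqrt h\,\exp\big(e^{-\tau}-e^{-z/\sqrt h}\big).
\]
We claim that, for some $\kappa=\kappa(K)>0$, along every trajectory of $f^0$,
\begin{equation}\label{eq:rates}
A\gh+\frac d{dt}\log\delta_x\ge3\kappa,\qquad(S\gh)_z+\frac d{dt}\log\delta_z\ge2\kappa\ell .
\end{equation}
The first expression equals $e^{-\tau}+(A+S)\gh-c\cdot x$. It is bounded below by a positive constant because $e^{-\tau}+\vt=1$. For the second, \eqref{eq:AS} gives $h^{-1/2}e^{-z/\sqrt h}S\le S'/2$, so the expression is at least
\[
e^{-\tau}+\tfrac12S'\gh+h^{-1/2}e^{-z/\sqrt h}\,c\cdot x-Ch .
\]
The first two terms sum to at least $z/C$, which suffices when $z\ge\sqrt h$. If no firm targets, then $S'\ge1/K$ and they sum to at least $1/C$. In the remaining case $z\le\sqrt h$ and $c\cdot x\ge h(1-z)/K$, so the third term is at least $\sqrt h/C$. This proves \eqref{eq:rates}.

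Now let $\dot\xi=(\nabla f^0)\xi$ along the trajectory. With upper right derivatives,
\[
\frac d{dt}|\xi|\le-A\gh|\xi|+C|\zeta|,\qquad\frac d{dt}|\zeta|\le-(S\gh)_z|\zeta|+Kh|\xi| .
\]
When $|\xi|/\delta_x$ attains the maximum in $N$, its derivative is at most $(-3\kappa+C\sqrt h/\delta)N$. When $|\zeta|/\delta_z$ attains it, its derivative is at most $(-2\kappa\ell+C\delta\sqrt h)N$. Taking $\delta$ and then $h$ small, we conclude that
\begin{equation}\label{eq:contr}
\frac d{dt}N(\xi)\le-\kappa\ell\,N(\xi).
\end{equation}

\smallskip\noindent\textbf{Step 3: Norms of functions.}
All functions below are smooth in $x\in\Delta$, and they and their $x$-derivatives are continuous in $(t,x)$. Let $\dn Fm(t,x)$ be the norm of the $m$-linear map $\nabla^mF/m!$, with arguments measured by $N$ at $(t,x)$. If $F$ is a vector field, its values are measured by $N$ as well. For a positive weight $\omega$ and for $\iota\in\{0,1\}$, set
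\begin{gather*}
\|F\|_\omega=\sum_{m\ge0}\sup\frac{\dn Fm}{\omega},\qquad
\cX_\iota(F)=\sum_{m\ge1-\iota}(\iota+m\sqrt h)\sup\frac{\dn Fm}\vt,\\
\cR_\iota(F)=\sum_{m\ge1-\iota}\sup\Big(\frac{\iota+m\sqrt h}{\iota+m\ell}\cdot\frac{\dn Fm}{\vt}\Big).
\end{gather*}
Each supremum runs over $t<T$ and $x\in\Delta$, and also over the index if $F$ is a family indexed by firms or campaigns. Leibniz's rule gives $\|FG\|_{\omega\omega'}\le\|F\|_\omega\|G\|_{\omega'}$. Moreover, for any vector field $\phi$,
\begin{equation}\label{eq:R}
\cR_\iota(F)\le\|F\|_\vt,\qquad\cR_0(F)\le\sqrt h\,\|F\|_{\ell\vt},\qquad
\cR_\iota(\phi\cdot\nabla W)\le2\|\phi\|_\ell\,\cX_\iota(W).
\end{equation}
Only the last inequality with $\iota=1$ needs comment. The term $\dn\phi i\,j\dn Wj$ of Leibniz's rule occurs at order $m=i+j-1\ge j-1$. The ratio $(1+m\sqrt h)/(1+m\ell)$ is nonincreasing in $m$, and $j\ell\le2(1+(j-1)\ell)$. So $j\ell$ times this ratio is at most $2(1+j\sqrt h)$, as required.

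Let $F$ be a polynomial in $z$ of degree $d\le2M+2$. Markov's inequality states that $\max|F'|\le2d^2\max|F|$ on $[0,1]$. Since $\delta_z\le3\sqrt h$ and $d^2\sqrt h\le C$, iterating it gives
\begin{equation}\label{eq:markov}
\|F\|_\omega\le C\sup|F|/\omega\qquad\text{for }\omega=1\text{ or }\omega=\vt .
\end{equation}
In particular $\|\gh\|_\vt+\|\gh_z\|_\vt\le C$ and $\|\varrho\|_\vt\le Ch$.

Put $B=A\gh+S\gh_z$, so that $B\ge-Ch$. We also have
\begin{equation}\label{eq:high}
\sum_{i\ge2}\sup\dn{f^0}i\le C\delta\sqrt h,\qquad
\sum_{i\ge1}\sup\dn qi\le C\delta\sqrt h\quad\text{for }q\in\{A\gh,\,A\gh+B\}.
\end{equation}
Indeed, for $i\ge2$ the $\zeta$-part of $\dn{f^0}i$ is at most $\delta_z^{i-1}|\partial_z^i(S\gh)|/i!$. Since $\delta_z\le\delta_x$, the other part is at most
\[
\frac{\delta_z^{i-1}}{(i-1)!}\Big(\sum_\beta p_\beta|\partial_z^i(\nu_\beta^2\gh)|+|\partial_z^i(A\gh)|+|\partial_z^{i-1}(A\gh)|\Big).
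\]
By Markov's inequality and the $C^2$ bound on $\gh$, each derivative here is at most $C(C/\sqrt h)^{i-2}$. Since $\sum_\beta p_\beta\le2K$ and $\delta_z\le3\delta\sqrt h$, summing over $i$ gives the first bound. The second follows in the same way from $|q_z|\le C$.

\smallskip\noindent\textbf{Step 4: The linear equation.}
Let either $\iota=0$ and $q=r$, or $\iota=1$ and $q\in\{A\gh,A\gh+B\}$. By \eqref{eq:rates}, along trajectories of $f^0$,
\begin{equation}\label{eq:q}
\exp\Big(-\int_t^{t'}q\Big)\le e^2e^{-\iota\kappa(t'-t)} .
\end{equation}
Given $F$ with $\|F\|_\vt<\infty$, define
\[
W(t,x)=\int_t^T\exp\Big(-\int_t^{t'}q\Big)F\,dt',
\]
integrating along the trajectory from $(t,x)$. We claim that $W$ is a $C^1$ solution of $(\cL+q)W=F$, smooth in $x$, and that
\begin{equation}\label{eq:lin}
\cX_\iota(W)\le C\,\cR_\iota(F).
\end{equation}

Suppose first that $T<\infty$, so that only \eqref{eq:lin} needs proof. Let $\xi_1,\dots,\xi_m$ solve the linearized equation along a trajectory, and put $Z=\nabla^mW[\xi_1,\dots,\xi_m]/m!$. Differentiate the equation for $W$ $m$ times. The terms containing $f^0$ and $\nabla f^0$ are absorbed in $\dot Z$, and we get $|\dot Z-qZ|\le\Psi_m\prod_jN(\xi_j)$, where
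\[
\Psi_m=\dn Fm+\sum_{i=2}^m(m-i+1)\dn{f^0}i\dn W{m-i+1}+\sum_{i=1}^m\dn qi\dn W{m-i}.
\]
We have $Z(T)=0$, and $\vt$ is nonincreasing in $t$. For $m\ge1-\iota$, \eqref{eq:contr} and \eqref{eq:q} therefore give
\[
\dn Wm(t,x)\le e^2\int_t^T\Psi_m\exp\Big(-\kappa\int_t^{t'}(\iota+m\ell)\Big)dt'
\le\frac{e^2}\kappa\,\vt\,\sup\frac{\Psi_m}{(\iota+m\ell)\vt}.
\]
Only derivatives of $W$ of order less than $m$ occur in $\Psi_m$, and the last sum vanishes if $\iota=0$. By induction, each $\sup\dn Wm/\vt$ with $m\ge1-\iota$ is finite.

Multiply by $(\iota+m\sqrt h)/\vt$, take suprema and sum over $m\le m_0$. By \eqref{eq:high} and $\ell\ge\sqrt h$, the corresponding partial sum $\Sigma$ of $\cX_\iota(W)$ satisfies $\Sigma\le C\cR_\iota(F)+C\delta\Sigma$. We now fix $\delta$ so that $C\delta\le\frac12$ and Step 2 applies. Letting $m_0\to\infty$ proves \eqref{eq:lin}.

If $T=\infty$, apply this argument to the integral truncated at a finite time. The bounds do not depend on the truncation. The truncated integrals converge locally uniformly, by \eqref{eq:q} if $\iota=1$ and because $r>0$ if $\iota=0$. The Arzel\`a--Ascoli theorem then gives the claim. In this case $W$ is independent of $t$ whenever $F$ is.

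Next let $B_j=\sum_{\beta\in j}p_\beta\nu_\beta(\chi_\beta\gh+z_\beta\gh_z)$. Then $\sum_jB_j=B$ and $\sum_j\|B_j\|_1\le C$. The coupled system
\begin{equation}\label{eq:coupled}
(\cL+A\gh)\Gamma_k+\sum_jB_j\Gamma_j=H_k,\qquad k=1,\dots,n,
\end{equation}
is solved by $\Gamma_k=\Lambda_k+\Lambda_0$, where
\[
(\cL+A\gh)\Lambda_k=H_k\quad(1\le k\le n),\qquad(\cL+A\gh+B)\Lambda_0=-\sum_{j=1}^nB_j\Lambda_j .
\]
Two applications of \eqref{eq:lin} give $\cX_1(\Gamma)\le C\cR_1(H)$.

\smallskip\noindent\textbf{Step 5: Splitting the value functions.}
We look for $V_k=x_kG_k+U_k$ with $G_k=\gh+\Gamma_k$. For $\beta\in k$ put
\[
s_\beta=D_\beta U_k+x_k(D_\beta-\chi_\beta)G_k,\qquad d_\beta=\nu_\beta\Gamma_k+s_\beta .
\]
Then $D_\beta V_k=\nu_\beta G_k+s_\beta=\nu_\beta\gh+d_\beta$. The rates $a_\beta=p_\beta D_\beta V_{k(\beta)}$ produce the velocity $f=f^0+\phi$ and satisfy $\sum_\beta\chi_\beta a_\beta=A\gh+\alpha$, where
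\[
\phi=\sum_\beta p_\beta d_\beta w_\beta,\qquad\alpha=\sum_\beta p_\beta d_\beta\chi_\beta .
\]
System \eqref{eq:hj} says that
\[
(-\partial_t-f\cdot\nabla+r)V_k=x_k-\sum_{\beta\in k}\frac{a_\beta^2}{2p_\beta}.
\]
Since $f_k=\sum_{\beta\in k}a_\beta\nu_\beta-(c_k+A\gh+\alpha)x_k$, it holds provided that
\begin{align*}
(-\partial_t-f\cdot\nabla+r+c_k+A\gh+\alpha)G_k&=1,\\
(-\partial_t-f\cdot\nabla+r)U_k&=\sum_{\beta\in k}\Big(a_\beta\nu_\beta G_k-\frac{a_\beta^2}{2p_\beta}\Big).
\end{align*}
By \eqref{eq:Lg}, the first equation is \eqref{eq:coupled} with
\begin{equation}\label{eq:H}
H_k=\varrho+(c\cdot x)\gh_z-(r+c_k)G_k-\sum_\beta p_\beta s_\beta(\chi_\beta\gh+z_\beta\gh_z)+\phi\cdot\nabla\Gamma_k-\alpha\Gamma_k .
\end{equation}
The second is
\begin{equation}\label{eq:U}
(\cL+r)U_k=\phi\cdot\nabla U_k+\frac12\sum_{\beta\in k}p_\beta\big(\nu_\beta^2G_k^2-s_\beta^2\big).
\end{equation}

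\smallskip\noindent\textbf{Step 6: The fixed point.}
Given $(\Gamma,U)$, evaluate the right sides of \eqref{eq:H} and \eqref{eq:U}, and let $(\Gamma^+,U^+)$ be the solutions from Step 4. The right sides involve $U$ only through $\nabla U$, so we regard $U$ modulo functions of $t$. Put
\[
X=\cX_1(\Gamma),\qquad Y=\cX_0(U)/h .
\]
We work on the complete set $\mathcal B=\{X\le L^2h,\ Y\le Lh\}$, where $L\ge1$ will be chosen below. Constants that also depend on $L$ are written $C_L$.

Two estimates are needed. First, $\dn{w_\beta}0\le\max(2/\delta_x,z/\delta_z)\le C\ell/\sqrt h$ and $\dn{w_\beta}1\le2$, and $w_\beta$ is affine. Therefore
\begin{equation}\label{eq:w}
\|w\|_\ell\le Ch^{-1/2},\qquad\|(D_\beta W_{k(\beta)})_\beta\|_{\ell\vt}\le C\,\cX_0(W)/h .
\end{equation}
Second, for any family $(F_\beta)$ of functions or vector fields,
\begin{equation}\label{eq:avg}
\Big\|\sum_\beta p_\beta F_\beta\Big\|_\omega\le C\|F\|_\omega,\qquad
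\Big\|\sum_\beta p_\beta x_{k(\beta)}F_\beta\Big\|_\omega\le Ch^2\|F\|_\omega .
\end{equation}
The second bound follows from Leibniz's rule, because $p_\beta\le Kh^2$, $\sum_kx_k\le1$, and $\sum_k|\xi_k|\le\delta_x\le3$ whenever $N(\xi)\le1$. It expresses the fact that few firms can be large at once.

For two points of $\mathcal B$, let a tilde denote the difference of corresponding quantities, and put $\tilde X=\cX_1(\tilde\Gamma)$ and $\tilde Y=\cX_0(\tilde U)/h$. From \eqref{eq:w} and \eqref{eq:avg},
\begin{gather*}
\Big\|\sum_\beta p_\beta s_\beta F_\beta\Big\|_{\omega\vt}\le C(Y+hX+h^2)\|F\|_\omega,\\
\Big\|\sum_\beta p_\beta\tilde s_\beta F_\beta\Big\|_{\omega\vt}\le C(\tilde Y+h\tilde X)\|F\|_\omega .
\end{gather*}
Consequently
\begin{equation}\label{eq:phi}
\|\alpha\|_1+\sqrt h\,\|\phi\|_\ell\le C_Lh,\qquad
\|\tilde\alpha\|_1+\sqrt h\,\|\tilde\phi\|_\ell\le C(\tilde X+\tilde Y).
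\end{equation}
By \eqref{eq:R}, the last four terms of \eqref{eq:H} contribute to $\cR_1(\tilde H)$ at most
\[
Ch\tilde X,\qquad C(\tilde Y+h\tilde X),\qquad C_L\sqrt h\,(\tilde X+\tilde Y),\qquad C_Lh(\tilde X+\tilde Y),
\]
respectively. Hence
\begin{equation}\label{eq:X}
\tilde X^+\le C\tilde Y+C_L\sqrt h\,(\tilde X+\tilde Y).
\end{equation}

We turn to \eqref{eq:U}. By \eqref{eq:R} and \eqref{eq:phi}, the difference of the terms $\phi\cdot\nabla U_k$ has $\cR_0$ at most $C_Lh^{3/2}(\tilde X+\tilde Y)$. On $\mathcal B$ we have $\|G\|_1+\|s\|_1\le C_L$, by \eqref{eq:w}. Write
\[
\tilde s_\beta=-\chi_\beta x_k\tilde\Gamma_k+\big(D_\beta\tilde U_k+x_kD_\beta\tilde\Gamma_k\big).
\]
The first part has $\|\cdot\|_\vt$ at most $C\tilde X$, and the second has $\|\cdot\|_{\ell\vt}$ at most $C(\tilde Y+\tilde X/h)$. By the first two inequalities of \eqref{eq:R}, the difference of the sums in \eqref{eq:U} has $\cR_0$ at most
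\[
C_Lh^2\big(\tilde X+\sqrt h\,(\tilde Y+\tilde X/h)\big)\le C_Lh^{3/2}(\tilde X+\tilde Y).
\]
Applying \eqref{eq:lin} and dividing by $h$, we obtain
\begin{equation}\label{eq:Y}
\tilde Y^+\le C_L\sqrt h\,(\tilde X+\tilde Y).
\end{equation}

At $(\Gamma,U)=0$, the right sides of \eqref{eq:H} and \eqref{eq:U} have $\|\cdot\|_\vt$ at most $Ch$ and $Ch^2$. So the image of $0$ has $X^+,Y^+\le Ch$. Comparing any point of $\mathcal B$ with $0$ in \eqref{eq:X} and \eqref{eq:Y} gives
\[
X^+\le C(1+L)h+C_Lh^{3/2},\qquad Y^+\le Ch+C_Lh^{3/2}.
\]
Choose $L=L(K)$ large and then $h$ small. The map then sends $\mathcal B$ into itself. With $C$ the constant in \eqref{eq:X}, it is a contraction for the norm $X+4CY$ when $h$ is small. At its fixed point, take the representative of $U$ given by the integral in Step 4. By Step 5 we obtain a solution $V$ of \eqref{eq:hj} with the regularity required in Lemma \ref{lem:ver}. If $T=\infty$, the iterates starting from $0$ are independent of $t$, and hence so is $V$. Every restriction placed on $h$ depends only on $K$.

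\smallskip\noindent\textbf{Step 7: The strategies.}
Since $N(e_i)\le Ch^{-1/2}$, the bounds defining $\mathcal B$ give $|\Gamma_k|+|\partial_i\Gamma_k|+|\partial_iU_k|\le C\sqrt h\,\vt$. With \eqref{eq:gh}, it follows that
\[
\partial_kV_k=g-x_kg_z+O(\sqrt h\,\vt),\qquad(\partial_k-\partial_i)V_k=g+O(\sqrt h\,\vt)\quad(i\ne k).
\]
Because $x_k\le1-z$, Lemma \ref{lem:g} shows that both leading terms are at least $\vt/C$. For small $h$, Lemma \ref{lem:ver} therefore yields a Markov perfect equilibrium. Substituting into \eqref{eq:D} and returning to the original time scale gives \eqref{eq:asym}.
\end{proof}

\begin{remark}
Formula \eqref{eq:asym} separates the two campaigns of a targeted firm. To leading order, its effort toward rivals' customers is proportional to $g$ times their number. In its effort toward the potential, $g$ is replaced by $g-x_kg_z\le g$. Enlarging the served market makes every competitor spend more on poaching, and a firm bears this cost in proportion to its own share.
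\end{remark}

\subsection{Analysis of Steady States}

\begin{proposition}\label{prop:steady}
Let $T=\infty$ and $r>0$, assume \eqref{eq:K}, and let $n$ be sufficiently large in terms of $K$. The equilibrium of Theorem \ref{thm:many} has a unique steady state, which attracts all of $\Delta$ exponentially fast. If $\underline c\ge1/K$, the steady market potential is of order $n^{-1/4}$ when all firms target, and of order $n^{-1/2}$ when none does. The constants in both orders depend only on $K$.
\end{proposition}

\begin{proof}
In the rescaled time the equilibrium velocity is $f^0+\phi$, with $\|\phi\|_\ell\le C\sqrt h$. Adding $\phi$ changes the linearized equation by an operator of $N$-norm at most $C\sqrt h\,\ell$. It changes the derivatives of $\log\delta_x$ and $\log\delta_z$ by at most $h^{-1/2}\delta_z\dn\phi0\le C\sqrt h\,\ell$. So \eqref{eq:contr} holds for the equilibrium flow with $\kappa/2$ in place of $\kappa$. The set $\Delta$ is convex, $\ell\ge\sqrt h$, and $N$ is equivalent to $|\cdot|$ uniformly on $\Delta$. Hence the Lipschitz constant of the flow on $\Delta$ decays exponentially, and the first claim follows from the contraction principle.

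In the original units, a steady state satisfies $c\cdot x=\sum_\beta a_\beta z_\beta$. The left side is of order $1-z$. By \eqref{eq:asym} and Lemma \ref{lem:g}, $a_\beta$ is of order $y_\beta/\sqrt n$. So the right side is of order $\sqrt n\,z^2$ if all firms target, and of order $\sqrt n\,z$ if none does. This gives the second claim.
\end{proof}

\section{Summary}

For any number of firms and any positive initial shares, the targeted and nontargeted games of \cite{FH} have closed-loop Nash equilibria. These come from a boundary value problem of $2n$ equations that is always solvable. Markov perfect equilibria exist under the weak advertising condition \eqref{eq:weak}, and on all horizons for sufficiently many firms satisfying \eqref{eq:K}. For the equilibria in the latter regime, the analysis leads to three conclusions.
\begin{itemize}
\item One scalar equation determines all strategies up to a relative error $O(n^{-1/4})$.
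\item To leading order, a targeted firm's effort toward uncommitted consumers is nonincreasing in its own share, for a given market potential.
\item With decay rates bounded away from zero, targeting by all firms leaves a larger part of the market unserved in the long run than targeting by none.
\end{itemize}
The following questions are not settled here.
\begin{itemize}
\item Existence of Markov perfect equilibria with few firms, strong advertising and a long horizon. We have not attempted a numerical estimate of $n_0(K)$.
\item Removal of the lower bound on decay from Theorem \ref{thm:many} when firms target.
\item Uniqueness among all Markov perfect equilibria.
\end{itemize}

\end{document}
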